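# On Markov Chain Monte Carlo Acceleration with a Weak Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gelfand and Sahu (1994) proposed to speed up a Markov chain Monte Carlo (MCMC) algorithm by estimating the current distribution of parallel chains and resampling. We show that a version of this idea, repeated at every iteration, removes the square from the conductance bound on the cost of sampling, provided that a weak density estimator is available. The estimator is applied to the moves that escape from a growing rejection envelope. It is enough that, from $n$ such moves, it estimates their distribution with expected variation error at most 0.99. Suppose also that the starting density can be sampled and evaluated and is at most $W$ times the target. Then, for any kernel with conductance at least $\Phi$, reversible or not and in any dimension, a draw within $\epsilon$ of the target costs an expected $n\Phi^{-1}\log(W/\epsilon)$ transitions and target evaluations, up to logarithmic factors. For a reversible kernel with spectral gap $\gamma$, about $\gamma^{-1/2}\log(W/\epsilon)$ parallel iterations suffice. The arithmetic of fitting and evaluating the estimates is not counted. In a black box model both rates are optimal up to logarithms, and without an assumption on the estimator the worst case cost remains of order $\Phi^{-2}\log W$.

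**Key words:** Adaptive chains; Boosting; Conductance; Density estimation; Markov chain Monte Carlo; Rejection method; Resampling; Spectral gap.

## 1 Introduction

Let $f$ be a nonnegative integrable function and $h$ its normalized version. An MCMC algorithm samples $h$ by iterating a kernel $P$ that leaves $h$ invariant. If $P$ is lazy and reversible with conductance $\Phi$, and the starting density is at most $Wh$, then $O(\Phi^{-2}\log(W/\epsilon))$ transitions bring the variation distance below $\epsilon$ (Lovász and Simonovits 1993). The square is the price of diffusion, and in general it is really paid.

Gelfand and Sahu (1994) asked whether the output of the algorithm can be used to shorten the wait. They ran parallel chains, estimated the current marginal density, and resampled towards $h$ by the rejection method or the weighted bootstrap. They left three difficulties open. The constant needed for rejection is hard to compute. A poor density estimate may do harm. Adaptation at every iteration may destroy convergence. They therefore recommended only a few adaptive steps, and gave no rate for resampling.

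We resolve these difficulties for a modified rejection scheme, and determine what it gains. The scheme maintains an envelope $e$ that covers only part of $f$. It draws from the covered part, makes one transition, and collects the moves that escape from under $e$. A density is fitted to these moves, and a multiple of it is added to $e$. The fit may be very crude. Our assumption, Condition (E) below, holds for instance if $n$ escapes give an expected variation error bounded away from one. Under this assumption, and suppressing logarithmic factors, we prove the following.

* For any invariant kernel, an expected $n\Phi^{-1}\log(W/\epsilon)$ transitions and evaluations of $f$ yield a draw within $\epsilon$ of $h$. This is the total over all chains.
* For a reversible kernel with gap $\gamma$, $\gamma^{-1/2}\log(W/\epsilon)$ parallel iterations suffice, with $n\gamma^{-1}\epsilon^{-1}\log(W/\epsilon)$ transitions and evaluations in all.

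Apart from (E), nothing is assumed about dimension, smoothness or convexity, and $W$ may be exponentially large. We need a starting density that can be sampled and evaluated, and bounds on $W$ and on $\Phi$ or $\gamma$.

Several lines of work are close. Chen, Lovász and Pak (1999) reach mixing time $\Phi^{-1}$, up to logarithms, by lifting the chain, but the lift is built from a flow problem on the whole state space. Gabrié, Rotskoff and Vanden-Eijnden (2022) train a generative model on MCMC output. Their rate is for a continuous time limit in which the model learns the current law exactly, and that law is bounded below by a multiple of the target. The birth–death rates of Lu, Slepčev and Wang (2023) likewise concern a continuum limit and need a pointwise lower bound on the initial density. Pozza and Zanella (2024) show that parallel proposals alone give limited gains. For sampling sequences with an approximate density oracle, Golowich, Moitra and Rohatgi (2026) obtain a query bound linear in the length when the target lies in a known finite class, by repeatedly halving the class. We know of no earlier result that obtains either rate above for general kernels from an estimator of constant accuracy.

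The ingredients have their own history. Envelopes are refined adaptively by Gilks and Wild (1992), and Tierney (1994) uses envelopes that fail to dominate. Adding mixture components where the fit is poor is the idea of Raftery and Bao (2010) and of Tolstikhin *et al.* (2017), the latter following Schapire's (1990) boosting. Our growth argument adapts the diameter bound of Alon and Milman (1985), and our growing sets recall those of Morris and Peres (2005). The schedule is the binary decomposition of Bentley and Saxe (1980). Randomizing over levels of accuracy is as in Rhee and Glynn (2015).

The result is a reduction of fast sampling to weak estimation, and (E) is a real restriction. We verify it in several settings, but not for arbitrary fitted models, and we report no simulations.

Section 2 describes the accelerator and states the theorems. Section 3 proves them. Section 4 gives estimators that satisfy (E). Section 5 presents two examples: the first shows that the rates cannot be improved, and the second that (E) cannot be dropped.

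## 2 MCMC Algorithms and the Accelerator

### 2.1 Notation and Review

Let $f\ge 0$ on $(\mathcal U,\mu)$, with $Z=\int f\,d\mu\in(0,\infty)$ unknown. Let $H$ have density $h=f/Z$, and let $H$ be invariant for $P$. Write $(U,U')$ for two successive states of the stationary chain. Throughout, $\Phi$ and $\gamma$ are known numbers in $(0,1]$ such that

$$\Pr(U\in A,\ U'\notin A)\ge \Phi\,H(A)H(A^c)\quad\text{for all measurable }A, \tag{1}$$

$$\tfrac12E\{\varphi(U)-\varphi(U')\}^2\ge\gamma\,\mathrm{var}\,\varphi(U)\quad\text{for all bounded }\varphi. \tag{2}$$

The best constants are the conductance and, for reversible $P$, the spectral gap. In the reversible case they satisfy Cheeger's inequality $\Phi^2/8\le\gamma\le\Phi$ (Lawler and Sokal 1988).

A *call* is an evaluation of $f$, or a draw from $P(u;\cdot)$ at a state $u$ of our choice. Constants in $O(\cdot)$ are universal.

It is convenient to work under the graph of $f$. Let $G=\{(u,r):0<r<f(u)\}$, with its uniform distribution $\Pi$. A transition on $G$ draws $u'$ from $P(u;\cdot)$ and then $r'$ uniformly from $(0,f(u'))$. This leaves $\Pi$ invariant. For a stationary pair $(\xi,\xi')$ of this chain, put

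$$Q(A,B)=\Pr(\xi\in A,\ \xi'\in B).$$

### 2.2 Envelopes and Multipliers

An *envelope* is a finite sum $e=\sum M_ig_i$, where $M_i\ge0$ and each $g_i$ is a density that we can sample and evaluate. Its mass is $|e|=\sum M_i$. It covers the set $A(e)=\{(u,r)\in G:r\le e(u)\}$, and its *coverage* is

$$c(e)=\Pi(A(e))=Z^{-1}\int\min(f,e)\,d\mu .$$

The rejection method proposes from $e/|e|$ and accepts with probability $\min(1,f/e)$. Its acceptance rate is $Zc(e)/|e|$. An accepted draw has density at most $h/c(e)$, so it is within variation distance $1-c(e)$ of $h$. We therefore seek coverage near one with a good acceptance rate.

Suppose that $Mg$ is added to $e$. Then $Zc(e)$ increases by $My(M)$, where the *yield* is

$$y(M)=E_g\min(1,\omega/M),\qquad \omega=(f-e)_+/g .$$

The function $y$ is continuous and nonincreasing on $(0,\infty)$, and tends to zero at infinity. Fix $a\in(0,1]$ and let

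$$M^*=\sup\{M>0:y(M)\ge a\},$$

with the convention $\sup\emptyset=0$. A multiplier $M$ is *admissible* if $M\ge M^*$, and either $M=0$ or $y(M)\ge a/4$. In particular $M^*$ is admissible.

In practice we take $J$ draws from $g$, form the sample version $\hat y$ of $y$, and use

$$\hat M=\sup\{M>0:\hat y(M)\ge a/2\}. \tag{3}$$

No supremum over the state space is needed. Lemma 1 shows that $\hat M$ is admissible with high probability.

We start from an envelope $e_1$ with coverage at least $w>0$ and acceptance rate at least $a/4$. Any starting density $h^{(0)}\le Wh$ that can be sampled and evaluated supplies one, with $w=1/W$. Indeed, take $e=0$ and $g=h^{(0)}$. Then $y(Z/W)=1$, so an admissible $M$ is at least $Z/W$, and $e_1=Mh^{(0)}$ has both properties.

### 2.3 Acceleration through Rejection

The obvious scheme would resample from all of $A(e)$ at each iteration. Escapes may then occur only once in $\Phi^{-1}$ transitions, and each fit may enlarge the coverage only by a fraction $\Phi$. The total would again be $\Phi^{-2}$. We instead probe new territory often and cheaply, and old territory rarely and thoroughly.

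Fix an accuracy $\epsilon$ and a failure probability $\zeta$, both in $(0,1/2]$. Let $n\ge1$ and $\alpha\in(0,1]$ be parameters of the estimator. An integer $k$ and a tolerance $\eta$ will be chosen in Theorem 1. Put

$$\ell=\Big\lceil\log_2\frac1{w\epsilon}\Big\rceil,\qquad N=k\ell,\qquad L=1+\log_2N,$$

$$R=\Big\lceil\frac2\alpha\log\frac{4LN^2}{\eta\zeta}\Big\rceil,\qquad J=\Big\lceil\frac{12}a\log\frac{4NR}{\zeta}\Big\rceil .$$

There are $N$ stages. Let $e_t$ be the envelope at the start of stage $t$, with $e_0=0$. Write $A_t=A(e_t)$ and $c_t=c(e_t)$. Let $d(t)$ be the largest power of two dividing $t$, and set

$$\Delta_t=e_t-e_{t-d(t)},\qquad B_t=A_t\setminus A_{t-d(t)},\qquad \theta_t=\frac{\eta}{2Ld(t)} .$$

If $\Delta_t=0$, stage $t$ does nothing. Otherwise it begins with $e=e_t$ and performs the following *iteration* $R$ times.

1. **Resample.** Make $S_t=\lceil4n/(a\theta_t)\rceil$ independent trials. In each, draw $u$ from $\Delta_t/|\Delta_t|$ and $r$ uniformly between $e_{t-d(t)}(u)$ and $e_t(u)$. Keep the point if $r<f(u)$. The kept points are uniform on $B_t$.
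2. **Move.** Give each kept point one transition on $G$. The move is an *escape* if it ends outside $A(e)$.
3. **Fit.** If there are at least $n$ escapes, pass the first $n$ to the estimator, which returns a density $g$. Compute $\hat M$ from (3), and replace $e$ by $e+\hat Mg$.

The envelope at the end of the stage is $e_{t+1}$. Within an iteration, the trials can run in parallel, as can the $J$ draws.

### 2.4 The Condition on the Estimator and the Main Results

At a given iteration, call $q=Q(B_t,A(e)^c)$ the *flow*. The *escape law* $\nu$ is the density of $u'$ given that the move is an escape. By stationarity, $\nu\le h/q$. Put $q_{\min}=\eta w/(2NL)$.

**Condition (E).** *At every iteration at which all earlier multipliers were admissible and $q>q_{\min}$, the density $g$ fitted to $n$ independent escapes satisfies*

$$E\,\nu\{u:\ e(u)+M^*g(u)\ge f(u)\}\ge\alpha ,$$

*where the expectation is conditional on the past.*

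Thus some multiple of $g$, of which a fraction $a$ is useful, should cover a fraction $\alpha$ of the escape law. By Proposition 1 below, (E) holds with $a=\alpha$ whenever the expected variation distance between $g$ and $\nu$ is at most $1-2\alpha$.

**Theorem 1:** *Assume (E), and let $e_1$ have coverage at least $w$ and acceptance rate at least $a/4$. Put $\lambda=\log\{k\ell/(\alpha\epsilon\zeta)\}$. In each of the following cases, with probability at least $1-\zeta$, the final envelope has coverage at least $1-\epsilon$ and acceptance rate at least $a/4$.*

*(a) Let $P$ satisfy (1), and take $k=\lceil8/\Phi\rceil$ and $\eta=\epsilon$. The procedure uses*

$$O\Big(\frac{\ell\lambda}{\alpha\Phi}\Big)\ \text{iterations and}\ \ O\Big(\frac{n\ell\lambda^3}{\alpha a\,\Phi\,\epsilon}\Big)\ \text{calls.}$$

*(b) Let $P$ be reversible and satisfy (2), and take $k=\lceil\sqrt{8/\gamma}\,\rceil$ and $\eta=\epsilon/k$. The procedure uses*

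$$O\Big(\frac{\ell\lambda}{\alpha\sqrt\gamma}\Big)\ \text{iterations and}\ \ O\Big(\frac{n\ell\lambda^3}{\alpha a\,\gamma\,\epsilon}\Big)\ \text{calls.}$$

Once such an envelope is built, each further independent draw within $\epsilon$ of $h$ costs at most $4/a$ evaluations of $f$ on average. Moreover, $|e|$ times the acceptance rate lies in $[(1-\epsilon)Z,Z]$, so the normalizing constant can be estimated too.

If only a draw is wanted, the factor $1/\epsilon$ can be removed.

**Theorem 2:** *Let $P$ satisfy (1), let $e_1$ be as in Theorem 1, and assume (E) for each of the runs of the accelerator used in Section 3.2. Define $\ell$ and $\lambda$ as in Theorem 1(a), with $\zeta=\epsilon$. A draw whose law is within variation distance $\epsilon$ of $h$ can be produced with an expected*

$$O\Big(\frac{n\,\ell\,\lambda^5}{\alpha a^3\,\Phi}\Big)\ \text{calls.}$$

### 2.5 Additional Remarks

The saving in total calls is quadratic in $1/\Phi$ for diffusive chains, where $\gamma$ is of order $\Phi^2$. For chains with a bottleneck, where $\gamma$ is of order $\Phi$, the saving is in parallel time, through part (b). Part (a) covers the systematic scan Gibbs sampler. Both parts cover Metropolis–Hastings kernels, since no transition density is required.

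A poor estimator can stall the coverage, but cannot reduce it. It does not affect the bounds on the number of calls or on the acceptance rate. A stall can also be detected. If a uniform point of $A(e)$ escapes with probability $p$, Lemma 2 gives $1-c(e)\le2p/\Phi$, whether or not (E) holds.

We count calls and fits only. The envelope gains up to one term per iteration, so evaluating it term by term takes work quadratic in the number of iterations. The sequential saving is thus relevant when $f$ and $P$ are much more expensive than the fitted densities.

## 3 Theoretical Results

### 3.1 Growth of the Envelope

We first dispose of the multiplier.

**Lemma 1:** *For any $e$ and $g$, the multiplier (3) is admissible with probability at least $1-2e^{-Ja/12}$.*

**Proof:** Extend $y$ and $\hat y$ to $M=0$ by their right limits. For each fixed $M$, $\hat y(M)$ is an average of $J$ independent variables in $[0,1]$ with mean $y(M)$.

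If $M^*>0$, then $y(M^*)=a$. Chernoff's bound gives $\hat y(M^*)\ge a/2$, and hence $\hat M\ge M^*$, except with probability $e^{-Ja/8}$.

Let $M'=\sup\{M>0:y(M)\ge a/4\}$. Then $y(M')\le a/4$, so $\hat y(M')<a/2$ except with probability $e^{-Ja/12}$. In that case $\hat M\le M'$, so either $\hat M=0$ or $y(\hat M)\ge a/4$. ∎

Next, (1) and (2) carry over to $G$.

**Lemma 2:** *Under (1), $Q(A,A^c)\ge\frac12\Phi\,\Pi(A)\Pi(A^c)$ for all measurable $A\subset G$. Under (2), $\frac12E\{F(\xi)-F(\xi')\}^2\ge\gamma\,\mathrm{var}\,F(\xi)$ for all bounded $F$.*

**Proof:** Let $\varphi(U)=E\{F(\xi)\mid U\}$. The two heights are conditionally independent given $(U,U')$, so

$$\tfrac12E\{F(\xi)-F(\xi')\}^2=E\,\mathrm{var}\{F(\xi)\mid U\}+\tfrac12E\{\varphi(U)-\varphi(U')\}^2. \tag{4}$$

Since $\gamma\le1$, the second claim follows.

For the first, take $F=1_A$. By stationarity the left side of (4) is $Q(A,A^c)$, so $Q(A,A^c)\ge E\,\varphi(1-\varphi)$. Let $\tilde U$ be an independent copy of $U$. Applying (1) to the sets $\{\varphi>s\}$ and integrating over $s$, we get

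$$Q(A,A^c)=E\,\varphi(U)\{1-\varphi(U')\}\ge E\{\varphi(U)-\varphi(U')\}_+\ge\Phi\,E\{\varphi(U)-\varphi(\tilde U)\}_+ .$$

Finally, $x(1-z)\le(x-z)_++z(1-z)$ on $[0,1]^2$. Hence

$$\Pi(A)\Pi(A^c)=E\,\varphi(U)\{1-\varphi(\tilde U)\}\le(\Phi^{-1}+1)\,Q(A,A^c),$$

and $\Phi\le1$ completes the proof. ∎

Each stage stops almost all the flow out of its block.

**Lemma 3:** *Assume (E). With probability at least $1-\zeta$, all multipliers are admissible and*

$$Q(B_t,A_{t+1}^c)\le\max\{\theta_t\Pi(B_t),\,q_{\min}\},\qquad t=1,\dots,N. \tag{5}$$

**Proof:** Consider a modified run in which each inadmissible multiplier is replaced by $M^*$. By Lemma 1 and the choice of $J$, it agrees with the actual run except with probability $\zeta/2$. We analyze the modified run.

Every term added to the envelope increases $Zc(e)$ by at least $a/4$ times its mass. The same is true of $e_1$. Hence

$$|\Delta_t|\le 4Z\,\Pi(B_t)/a. \tag{6}$$

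Condition on the past at the start of stage $t$. If $\Delta_t=0$, then (5) is trivial. Otherwise let $q^*$ be the right side of (5), and let $q_j$ be the flow after $j$ iterations of the stage. The $q_j$ are nonincreasing, and $q_0\le\Pi(B_t)$.

Suppose that $q_j>q^*$. A trial produces an escape with probability $Zq_j/|\Delta_t|$, which is at least $a\theta_t/4$ by (6). The number of escapes is therefore binomial with mean at least $n$. A binomial median is at least the integer part of the mean (Kaas and Buhrman 1980), so there are at least $n$ escapes with probability at least $1/2$. Given this event, the first $n$ escapes are independent with the law of an escape.

After the fit, no move can escape at a state where $e+M^*g\ge f$, and no new escapes are created. So (E) gives

$$E(q_{j+1}\mid\text{past})\le(1-\alpha/2)\,q_j\quad\text{on }\{q_j>q^*\}.$$

It follows that $E[q_j1\{q_j>q^*\}]\le(1-\alpha/2)^j\,\Pi(B_t)$. Hence

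$$\Pr(q_R>q^*)\le e^{-\alpha R/2}/\theta_t\le\zeta/(2N).$$

Summing over the stages finishes the proof. ∎

The next lemma is the reason for the binary schedule. A block assembled over $d$ stages is used for $d$ further stages, and it has been probed $d$ times as thoroughly.

**Lemma 4:** *If (5) holds, then for every $T\le N$,*

$$\sum_{t=1}^{T}Q(A_t,A_{t+1}^c)\le\eta\,c_T. \tag{7}$$

**Proof:** Starting from $s=t$, repeatedly replace $s$ by $s-d(s)$ until zero is reached. This writes $A_t$ as a disjoint union of at most $L$ blocks $B_s$, with $s\le t$. A given $s$ occurs exactly when $s\le t<s+d(s)$. Since $A_{s+1}\subset A_{t+1}$, the left side of (7) is at most

$$\sum_{s\le T}d(s)\theta_s\Pi(B_s)+TLq_{\min}\le\frac\eta{2L}\sum_{s\le T}\Pi(B_s)+\frac{\eta w}2 .$$

Blocks with the same value of $d(s)$ are disjoint subsets of $A_T$, and $d(s)$ takes at most $L$ values. So the last sum is at most $Lc_T$. Also $w\le c_T$. ∎

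Now we show that the odds of the coverage double every $k$ stages.

**Lemma 5:** *Assume (7), and take $k,\eta$ as in case (a) or (b) of Theorem 1. Let $s\ge1$ and $s+k\le N+1$, and write $c=c_s$, $c'=c_{s+k}$. If $1-c>\epsilon$, then*

$$c'(1-c)\ge2\,c(1-c').$$

**Proof:** Put $x=c(1-c')$ and $z=c'(1-c)$. Then $c'-c=z-x\le z$ and $c'\le z/\epsilon$. All sums below run over $s\le t<s+k$. By (7),

$$\sum Q(A_t,A_{t+1}^c)\le\eta c'\le(\eta/\epsilon)\,z. \tag{8}$$

*Case (a).* We have $Q(A_t,A_t^c)\le(c_{t+1}-c_t)+Q(A_t,A_{t+1}^c)$, and $c_t(1-c_t)\ge x$. Lemma 2 and (8) give

$$\tfrac12\Phi kx\le\sum Q(A_t,A_t^c)\le(c'-c)+z\le2z .$$

Since $\Phi k\ge8$, we get $z\ge2x$.

*Case (b).* Let $F=\sum1_{A_t}$. It equals $k$ on $A_s$ and vanishes off $A_{s+k}$, so $\mathrm{var}\,F\ge k^2x$. Let

$$V=\sum1\{\xi\in A_t,\ \xi'\notin A_{t+1}\}\le k.$$

The point $\xi'$ belongs to at most one of the sets $A_{t+1}\setminus A_t$. Therefore

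$$\{F(\xi)-F(\xi')\}_+\le1\{\xi'\in A_{s+k}\setminus A_s\}+V .$$

By reversibility, $(\xi,\xi')$ is exchangeable. Lemma 2 and (8) now give

$$\gamma k^2x\le E\{F(\xi)-F(\xi')\}_+^2\le2(c'-c)+2k\,EV\le4z .$$

Since $\gamma k^2\ge8$, again $z\ge2x$. ∎

**Proof of Theorem 1:** Work on the event of Lemma 3. All multipliers are admissible, so the acceptance rate is at least $a/4$.

Suppose that $1-c_{N+1}>\epsilon$. Then Lemma 5 applies at $s=1,1+k,\dots,1+(\ell-1)k$, and gives

$$\frac{c_{N+1}}{1-c_{N+1}}\ge2^\ell w\ge\frac1\epsilon .$$

This is a contradiction, so the final coverage is at least $1-\epsilon$.

For the cost, note that $L=O(\lambda)$, $R=O(\lambda/\alpha)$ and $J=O(\lambda/a)$. There are at most $NR=O(k\ell\lambda/\alpha)$ iterations. Each value $d$ of $d(t)$ occurs at most $N/d$ times, so $\sum_{t\le N}d(t)\le NL$. The number of trials is thus at most

$$R\sum_{t\le N}S_t\le\frac{9RnL^2N}{a\eta}=O\Big(\frac{nk\ell\lambda^3}{\alpha a\eta}\Big).$$

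Each trial makes at most three calls, and the multipliers need at most $NRJ$ more. Substituting $k$ and $\eta$ gives the stated bounds. ∎

### 3.2 High Accuracy

Covering the last $2^{-j}$ of the target has a cost proportional to $2^j$. But a draw falls there with probability only $2^{-j}$, so we build that part of the envelope only when it is needed.

**Proof of Theorem 2:** Let $j_*=\lceil\log_2(2/\epsilon)\rceil\ge2$. Define envelopes $e^{[1]}\le\dots\le e^{[j_*]}$ by successive runs of Theorem 1(a). Run $j$ has accuracy $2^{-j}$ and failure probability $\epsilon/(4j_*)$. The first run starts from $e_1$. For $j\ge2$, run $j$ starts from $e^{[j-1]}$ and uses $w=1/2$. Since $j_*\le\ell+1$ and $j_*=O(\lambda)$, run $j$ always makes

$$O(2^j\Gamma)\ \text{calls},\qquad \Gamma=\frac{n\ell\lambda^3}{\alpha a\Phi}.$$

Put $e^{[0]}=0$ and $m=|e^{[1]}|$. Let $b_1=1$, $b_j=16\cdot2^{-j}/a$ for $2\le j\le j_*$, and $b=\sum b_j$. Then $4/a\le b\le9/a$.

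Except with probability $\epsilon/4$, the event of Lemma 3 occurs in every run. On this event $Z\le2m$. Also, for $j\ge2$, run $j$ adds coverage at most $2^{1-j}$, using terms of yield at least $a/4$. Hence

$$|e^{[j]}-e^{[j-1]}|\le(4/a)\,Z\,2^{1-j}\le mb_j. \tag{9}$$

The outer inequality in (9) holds trivially for $j=1$.

An *attempt* proceeds as follows. Choose $j$ with probability $b_j/b$. Carry out those of the first $j$ runs that have not yet been made. With probability $\min\{1,|e^{[j]}-e^{[j-1]}|/(mb_j)\}$, draw $(u,r)$ uniformly from the region between $e^{[j-1]}$ and $e^{[j]}$, and accept $u$ if $r<f(u)$. Make up to

$$I=\lceil36a^{-2}\log(4/\epsilon)\rceil$$

attempts. Return the first accepted state, or an arbitrary state if there is none.

The runs use randomness independent of the attempts. To find the law of the output, we may therefore regard all the envelopes as built in advance. Under (9), an attempt proposes $(u,r)$ with the constant density $1/(mb)$ under the graph of $e^{[j_*]}$. An accepted point is thus uniform on $A(e^{[j_*]})$, and its state is within $\epsilon/2$ of $h$. Each attempt succeeds with probability at least

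$$\frac{Zc(e^{[1]})}{mb}\ge\frac{a^2}{36},$$

so all attempts fail with probability at most $\epsilon/4$. The total error is at most $\epsilon$.

For $j\ge2$, an attempt chooses a level $j$ or higher with probability at most $8\cdot2^{-j}$. Run $j$ is therefore made with probability at most $8I2^{-j}$. The expected number of calls is $O(j_*I\Gamma)=O(\lambda^2\Gamma/a^2)$, as claimed. ∎

## 4 Choosing the Estimator

### 4.1 Weak Density Estimators

**Proposition 1:** *Let $C\ge1$. If $E\int\min(\nu,Cg)\,d\mu\ge2\alpha$ at the iterations named in (E), then (E) holds with $a=\alpha/C$.*

**Proof:** For $M>M^*$ we have $\Pr_g(\omega\ge M)\le y(M)<a$. Hence $\Pr_g(\omega>M^*)\le a$. On the set $\{g>0,\ \omega\le M^*\}$ we have $e+M^*g\ge f$. The $\nu$-measure of this set is at least $\int\min(\nu,Cg)\,d\mu-Ca$. Now take expectations. ∎

With $C=1$, the integral is one minus the variation distance. With larger $C$, it suffices that $g$ underestimate $\nu$ by at most a factor $C$ on a set of $\nu$-measure $2\alpha$. The number of iterations does not depend on $C$.

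### 4.2 Four Cases in Which the Condition Holds

The following hypotheses concern $f$ and $P$, rather than the laws that arise during a run. In the first two cases the parameters do not depend on $w$. In the last two the number of calls is polynomial in $1/w$, so these are results for warm starts.

**A finite list of models.** Suppose that $(f,P)$ is one of $K$ known pairs. At each iteration every pair determines a candidate escape law. Let $g$ be the candidate of largest likelihood.

By Markov's inequality, a fixed candidate $g$ has likelihood at least that of $\nu$ with probability at most $(\int\sqrt{\nu g}\,d\mu)^n$. Take $n=\lceil\log_2(2K)\rceil$. Then, with probability at least $1/2$, the chosen candidate has $\int\sqrt{\nu g}\,d\mu>1/2$. By the Cauchy–Schwarz inequality,

$$\int\min(\nu,g)\,d\mu\ge\tfrac12\Big(\int\sqrt{\nu g}\,d\mu\Big)^2 .$$

So (E) holds with $\alpha=a=1/32$, and Theorem 2 needs an expected $O(\Phi^{-1}\ell\lambda^5\log(2K))$ calls, for any kernel. This is a statement about calls only, since the candidates may be hard to compute.

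**Local approximations.** Suppose that $\mathcal U$ is partitioned into cells. On cell $i$ we have a density $g_i$, vanishing elsewhere, such that $z_ig_i\le f\le\kappa z_ig_i$ on the cell, for an unknown $z_i>0$. Start with one cell completely covered by a multiple of its $g_i$. Let $g$ be the density of the cell in which the first escape lands.

For an untouched cell, $y(\kappa z_i)\ge1/\kappa$. So with $a=1/\kappa$, an admissible multiplier covers the whole cell. By induction, each cell is always either covered or untouched. If the cells lie along a line and $P$ moves only between equal or adjacent cells, then $\nu$ charges at most two cells. Thus (E) holds with $n=1$, $\alpha=1/2$ and $a=1/\kappa$, whatever the dimension and however rough $f$ is within the cells.

**A family containing one good importance function.** Let $\mathcal G$ be a family of densities for which the sets $\{f\le Mg\}$, with $g\in\mathcal G$ and $M>0$, have Vapnik–Chervonenkis dimension at most $v\ge1$. For normal densities on $\mathbb R^p$ one may take $v=O(p^2)$. Suppose that some unknown $g_*\in\mathcal G$ has $\int h^2/g_*\,d\mu\le\chi$. Let $g\in\mathcal G$ minimize the sample median of $f/g$ over the escapes, to within a factor of two.

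Put $M_0=4Z\chi/q_{\min}$. Since $\nu\le h/q_{\min}$, Markov's inequality gives $\nu(f>M_0g_*)\le1/4$. Under the usual measurability conditions, the expected uniform deviation of the sample frequencies of our sets is $O(\sqrt{v/n})$ (Devroye and Lugosi 2001). So for some $n=O(v)$, with probability at least $1/2$, all deviations are at most $1/8$.

In that event the sample median for $g_*$ is at most $M_0$. Hence $\nu(f\le2M_0g)\ge3/8$. On this set, $\nu\le8\chi g/q_{\min}^2$. Proposition 1 applies with $\alpha=3/32$ and $C=8\chi/q_{\min}^2$.

Consequently, for reversible $P$, the number of iterations is $O(\gamma^{-1/2}\ell\lambda)$. The number of calls is polynomial in $v,\chi,1/w,1/\gamma,1/\epsilon$ and $\log(1/\zeta)$, with no other dependence on dimension.

**The estimate of Gelfand and Sahu.** Suppose that $P$ has a density $p$ that can be evaluated, and that

$$K=\iint\{p(u;u')/h(u')\}^2\,dH(u)\,dH(u')<\infty .$$

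Let $g=n^{-1}\sum_jp(u_j;\cdot)$, where the $u_j$ are the states from which the escapes were made. This is their estimate (7), applied to the escapes. Each draw from this $g$ uses one further transition, which changes the counts by a constant factor.

Let $\rho(u)$ be the probability that a move from $u$ is an escape. The law $\sigma$ of $u_j$ satisfies $d\sigma\le\rho\,dH/q$, so $\sigma(\rho<q/4)\le1/4$. Let $\nu'\le\nu$ be the part of the escape law that comes from states with $\rho\ge q/4$. It has mass at least $3/4$, and $\nu'\le4\bar g/q$, where $\bar g=Eg$.

The variance of $g/h$, integrated against $H$, is at most $K/(nq)$. Hence $E\int|g-\bar g|\,d\mu\le\sqrt{K/(nq)}$. With $C=4/q_{\min}$ and $n\ge256K/q_{\min}^3$, we get

$$E\int\min(\nu,Cg)\,d\mu\ge\tfrac34-C\,E\int|g-\bar g|\,d\mu\ge\tfrac12 .$$

Thus (E) holds with $\alpha=1/4$ and $a=q_{\min}/16$.

## 5 Two Examples

Both examples use a black box model with hidden labels, a device familiar from Childs *et al.* (2003). The states receive distinct labels, chosen at random from a large finite set. At an unused label, $f$ is zero and $P$ stays put. A procedure is told the label of the starting state. It makes at most $T$ calls, at any labels it likes, in parallel *rounds*, and then outputs a label. One iteration of our accelerator is at most four rounds.

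We take the label set so large that, with probability at least $0.99$, the procedure never names the label of a state it has not been shown. We call the procedure *successful* if its variation error is at most $1/2$ for every labelling.

Fix $\delta\in(0,1]$ and an even integer $D$ with $\delta D\ge20+4\log(1/\delta)$. Put $m_0=\lceil e^{3\delta D}\rceil$ and $m_{i+1}=\lceil(1+\delta)m_i\rceil$. Then

$$1+\delta\le\frac{m_{i+1}}{m_i}\le1+2\delta,\qquad \sum_{j\le i}m_j\le\frac{2m_i}\delta,\qquad \sum_{j\le D}m_j\le e^{6\delta D}.$$

Under the law proportional to $m_i$ on $\{0,\dots,D\}$, the levels $i\le D/2$ have probability at most $(1+\delta)^{-D/2}<0.01$. In this section we set

$$\Phi=\delta/8,\qquad\gamma=\Phi^2/8,\qquad w=e^{-6\delta D}.$$

### 5.1 A Chain on Which the Rates Are Attained

Let $f(i)=m_i$ on $\{0,\dots,D\}$, and start at $0$. From $i<D$ move up with probability $1/2$. From $i>0$ move down with probability $m_{i-1}/(2m_i)$. Otherwise stay. This is a reversible Metropolis chain, and the starting state has probability at least $w$.

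To check (1), we may assume by symmetry that $D\notin A$. A maximal interval of $A$ with right end $i$ has probability at most $2h(i)/\delta$, and sends flow $h(i)/2$ to $i+1$. The conductance is therefore at least $\delta/4$. Cheeger's inequality gives (2).

Condition (E) holds with $n=\alpha=a=1$. Indeed, take single states as the cells in Section 4.2. The covered set is always an initial interval, so the escape law is a point mass.

**Proposition 2:** *On this chain, a successful procedure needs more than*

$$\frac D2=\frac{\log(1/w)}{96\,\Phi}$$

*rounds, and hence more than that many calls.*

**Proof:** Unless it guesses a label, a procedure has seen only levels up to $t$ after $t$ rounds. If $t\le D/2$, its output lies above level $D/2$ with probability at most $0.01$, on average over labellings. The target gives those levels probability at least $0.99$. ∎

The bound is also of order $\gamma^{-1/2}\log(1/w)$. Thus, under (E) with constant parameters and at fixed accuracy, the call count of Theorem 1(a) and the iteration count of Theorem 1(b) are optimal, up to powers of $\lambda$.

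### 5.2 A Pathological Example

Now split level $i$ into $m_i$ states, with $f=1$ on each. A transition changes the level as in Section 5.1, and then picks a state of the resulting level uniformly. Start at one state of level $0$, which has probability at least $w$.

This is the chain of Section 5.1 run under the graph of its target, with heights rounded up. It is reversible, and by Lemma 2 it satisfies (1), and hence (2), with the same $\Phi$ and $\gamma$.

**Proposition 3:** *On this chain, a successful procedure making at most $e^{\delta D}$ calls needs more than*

$$\frac D{20\delta}=\frac{\log(1/w)}{7680\,\Phi^2}$$

*rounds. Every successful procedure needs more than that many calls.*

**Proof:** Let $T\le e^{\delta D}$. The chance that some transition from a genuine state returns a state already seen is at most $T(T+1)/m_0<0.01$.

Except with probability $0.02$, the experiment therefore agrees with an ideal one. In the ideal experiment, every guessed label is unused, and every transition from a genuine state returns a new random label. The answers are then independent of the levels. Given the answers, a genuine output obtained in $t$ rounds was reached by a fixed number $s\le t$ of transitions. Its level is distributed as $X_s$, where $X$ is the chain of Section 5.1 started at $0$.

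Let $\psi(x)=(x^2+\delta^{-2})^{1/2}$. On $x\ge0$ we have $0\le\psi'\le1$ and $\psi''\le\delta$, and also $\psi'(0)=0$. The mean step of $X$ is at most $\delta$ at every $i\ge1$. By Taylor's theorem, $E\psi(X_s)$ increases by at most $3\delta/2$ per step. For $s\le D/(20\delta)$, this gives

$$EX_s\le\frac1\delta+\frac{3\delta s}2\le\frac D8 .$$

By Markov's inequality, the actual output lies above level $D/2$ with probability at most $1/4+0.02$, on average over labellings. The target gives those levels probability at least $0.99$, so the procedure is not successful.

The last claim follows because $D/(20\delta)\le e^{\delta D}$ and each round contains at least one call. ∎

The two chains have the same level process and satisfy the same bounds on conductance, gap and starting mass. On the first, the escape laws can be estimated, and about $\Phi^{-1}\log(1/w)$ calls suffice. On the second, no resampling, switching of kernels or other use of the calls improves on the order $\Phi^{-2}\log(1/w)$.
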